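# A PIVOTAL METHOD FOR AFFINE VARIATIONAL INEQUALITIES THAT REMAIN SOLVABLE UNDER BOUNDED COUPLING

Claude

*Autonomous unpublished manuscript*

We study when feasibility implies solvability for the normal equation $A_C(x)=a$, where $C$ is a polyhedral convex set and $A$ is a square matrix. We assume that the set of feasible right-hand sides has nonempty interior, which is automatic if $A$ is invertible on the lineality space of $C$. The inverse image of this interior has finitely many connected components, called sheets. If $A_C$ is proper and of nonzero degree on one sheet, then a pivotal method, which may have to follow several paths, solves every feasible problem. This condition is necessary and sufficient for the problem to remain solvable under every affine coupling with bounded variables that keeps it feasible for all values of those variables. It requires neither semimonotonicity nor invertibility on the lineality space. We also show that the $L$-matrix theorem of Cao and Ferris is false as printed for general polyhedra, and we obtain a corrected form as a special case.

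*Key words.* Affine variational inequality, normal map, path-following algorithm, topological degree.

## 1. Introduction.

Let $C\subset\mathbb R^n$ be a nonempty polyhedral convex set, $A$ an $n\times n$ matrix and $a\in\mathbb R^n$. The affine variational inequality asks for $z\in C$ with

$$\text{(AVI)}\qquad \langle Az-a,\,y-z\rangle\ge 0,\quad\forall y\in C.$$

Let $\pi_C$ be the Euclidean projector onto $C$, and let $A_C(x):=A\pi_C(x)+x-\pi_C(x)$ be the normal map of Robinson (1992). The substitutions $z=\pi_C(x)$ and $x=z+a-Az$ make (AVI) equivalent to

$$\text{(NE)}\qquad A_C(x)=a.$$

Write $K$ for the recession cone of $C$ and $K^D$ for its dual cone. A solution can exist only if the problem is *feasible*, meaning that

$$Az-a\in K^D,\qquad z\in C \tag{1}$$

is consistent. The feasible right-hand sides form the polyhedron $\mathcal D:=A(C)-K^D$.

For $C=\mathbb R^n_+$, Eaves (1971) proved that the method of Lemke (1965) solves every feasible problem whose matrix is in his class $L$. Garcia (1973), Todd (1976) and Doverspike (1982) enlarged the class. The requirement that strongly degenerate complementary cones lie in the boundary of $\mathcal D$ comes from this line of work. The $Z$-matrices are handled by a separate argument (Saigal 1971).

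For general $C$, Cao and Ferris (1996, Theorem 4.4) state that their pivotal method solves every feasible problem when $A$ is an $L$-matrix with respect to $K$ and is invertible on the lineality space of $C$. Cao and Ferris (1994) remove the invertibility for copositive-plus matrices, and Kim, Huber and Ferris (2018) give a version that works in the original variables. Existence theorems based on a nonzero degree can be found in Gowda (1993), Gowda and Pang (1994) and Facchinei and Pang (2003).

The $L$-matrix theorem needs a correction. Example 5.1 is a feasible problem in the plane that satisfies its hypotheses and has no solution. The proof really uses a condition on the faces of $C$, labelled (L2′) below. The published statement is correct when $C$ is a cone or $A$ is copositive-plus.

Our purpose is to replace these sufficient conditions by an exact one. We assume that $\operatorname{int}\mathcal D\neq\emptyset$, and call the components of $A_C^{-1}(\operatorname{int}\mathcal D)$ *sheets*. Theorem 4.3 has two parts.

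- If $A_C$ is proper and has nonzero degree on just one sheet, then a pivotal method solves every feasible problem. Nothing is required of the other sheets.
- Such a sheet exists if and only if (AVI) stays solvable whenever it is coupled affinely to variables ranging over a polytope, in a way that keeps (1) consistent for all their values.

The second part does not refer to an algorithm, so the condition cannot be weakened for any method that is to handle these couplings. The condition covers the corrected $L$-matrices and the $Z$-matrices, as well as matrices that are not semimonotone or are singular on the lineality space.

The path-following machinery is that of Eaves (1976). The use of Hopf's theorem to remove zeros of total index zero goes back at least to O'Neill (1953). It also underlies the description of zero-epi maps (Furi, Martelli and Vignoli 1980) by degrees on components (Giorgieri and Väth 2001). Govindan and Wilson (2005) and Govindan, Laraki and Pahl (2023) realize such perturbations by enlarging a game, and Eaves and Lemke (1981) encode piecewise linear equations by complementarity. We borrow these ideas. What is new, to our knowledge, is the decomposition into sheets and the resulting equivalence for unbounded polyhedra, including the sheets on which $A_C$ is not proper.

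Sheets and the method are introduced in §2, and §3 explains how the method is started. The main theorem and its corollaries are in §4, and §5 gives examples. The topological construction behind the necessity proof is in Appendix A.

Our notation is as follows. We write $\operatorname{rec}$, $\operatorname{lin}$, $\operatorname{ri}$ and $\operatorname{par}$ for the recession cone, lineality space, relative interior and parallel subspace of a convex set. Faces are always nonempty. For a face $F$ of $C$, $N_F$ is the normal cone to $C$ on $\operatorname{ri}F$, and $A_F$ is the compression of $A$ to $\operatorname{par}F$, with $\det A_F=1$ at a vertex. We call $A$ invertible on $\operatorname{lin}C$ if its compression to that subspace is nonsingular. Piecewise affine maps are continuous and have finitely many pieces. We use the standard properties of the Brouwer degree (Lloyd 1978).

## 2. Theoretical algorithm.

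We recall some facts from Robinson (1992). The sets $\sigma_F:=F+N_F$ are the $n$-cells of a subdivision of $\mathbb R^n$. For $z\in F$ and $w\in N_F$ we have $\pi_C(z+w)=z$ and $A_C(z+w)=Az+w$. Thus $A_C$ is affine on $\sigma_F$, and its linear part $L_F$ has determinant $\det A_F$. The cones $N_F$ have union $-K^D$, and $\operatorname{rec}F=K\cap N_F^\perp$. We put

$$W_F:=A_C(\sigma_F)=A(F)+N_F\subset\mathcal D .$$

A vector $b$ is *generic* if it lies on the boundary of no $W_F$. Generic vectors form an open dense set. The inverse image of a generic vector is finite, and each of its points is interior to a cell with $\det A_F\ne0$.

The support function of $\mathcal D$ is

$$\delta(y)=\sup_{z\in C}\langle A^Ty,z\rangle\quad\text{if } y\in K,\qquad \delta(y)=+\infty\quad\text{otherwise.} \tag{2}$$

Hence $\operatorname{int}\mathcal D=\emptyset$ exactly when some nonzero $y\in\operatorname{lin}C$ has $A^Ty\perp\operatorname{par}C$. This cannot happen if $A$ is invertible on $\operatorname{lin}C$. Throughout §§2 and 3 we assume $\operatorname{int}\mathcal D\ne\emptyset$.

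**DEFINITION 2.1.** A *sheet* is a connected component of the open set $A_C^{-1}(\operatorname{int}\mathcal D)$. Faces $F\subset G$ are *linked* if there is no $y$ with

$$y\neq0,\qquad y\in\operatorname{rec}G,\qquad A^Ty\in N_F. \tag{3}$$

A face is *inner* if it is linked to itself. A face $F$ is *critical* if there is a $z$ with

$$z\ne0,\qquad z\in\operatorname{rec}F,\qquad -Az\in N_F. \tag{4}$$

Conditions (3) and (4) can be tested by linear programming. The next lemma reduces the sheets to the components of a finite graph.

**LEMMA 2.2.** *Faces $F\subset G$ are linked if and only if $A(F)+N_G$ meets $\operatorname{int}\mathcal D$. The cell of an inner face meets exactly one sheet, and the other cells meet none. The cells of two inner faces meet the same sheet if and only if the faces are joined by a chain of linked pairs.*

PROOF. A convex subset of $\mathcal D$ misses $\operatorname{int}\mathcal D$ if and only if some $y\ne0$ attains its maximum over $\mathcal D$ at every point of the subset. For the subset $A(F)+N_G$, formula (2) shows that this means $y\in K$, $y\perp N_G$ and $A^Ty\in N_F$. This is (3).

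The sets $\sigma_F\cap A_C^{-1}(\operatorname{int}\mathcal D)$ are convex and relatively closed, and they cover $A_C^{-1}(\operatorname{int}\mathcal D)$. The nonempty ones are those of the inner faces. So the sheets correspond to the components of the intersection graph of these sets.

If $F\subset G$ are linked, their sets meet in a point of $F+N_G$. Conversely, suppose the sets of two faces $F$ and $G$ share a point $x$. Then $\pi_C(x)\in F\cap G$ and $x-\pi_C(x)\in N_F\cap N_G$, so $F\cap G$ is linked to both $F$ and $G$. □

We call $F$ a *face of* the sheet $\Omega$ if $\sigma_F$ meets $\Omega$.

**LEMMA 2.3.** *If no face of the sheet $\Omega$ is critical, then $A_C:\Omega\to\operatorname{int}\mathcal D$ is proper, and the integer*

$$d(\Omega):=\sum\{\operatorname{sgn}\det A_F \mid F\text{ a face of }\Omega,\ b\in W_F\}$$

*is the same for all generic $b\in\operatorname{int}\mathcal D$.*

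PROOF. Let $Q\subset\operatorname{int}\mathcal D$ be compact. Then $\Omega\cap A_C^{-1}(Q)$ is the union of the closed sets $\sigma_F\cap A_C^{-1}(Q)$ over the faces of $\Omega$. If one of these is unbounded, there are $z_j\in F$ and $w_j\in N_F$ with $Az_j+w_j$ bounded and $\|z_j\|\to\infty$. A cluster point of $z_j/\|z_j\|$ then satisfies (4), which is excluded. So the map is proper.

Its Brouwer degree is therefore constant on the connected set $\operatorname{int}\mathcal D$. At a generic value the degree is the displayed sum. □

Conversely, suppose $F$ is an inner face and $z$ satisfies (4). Then $A_C$ is constant along the half-lines in $\sigma_F$ with direction $z-Az\neq0$, so it is not proper on the sheet of $F$.

We now describe the method. Choose $e\in\mathbb R^n$ and $M>0$ with $b:=a+Me\in\operatorname{int}\mathcal D$. Subdivide $\mathbb R^n\times[0,M]$ by the cells $\sigma_F\times[0,M]$, and set

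$$H(x,\mu):=A_C(x)-a-\mu e,\qquad p(\epsilon):=\epsilon e+\sum_{i=1}^n\epsilon^{i+1}u_i,$$

where $u_1,\dots,u_n$ are the unit vectors.

The curve $p(\epsilon)$ avoids any given hyperplane for all small $\epsilon>0$. Hence $p(\epsilon)$ is a regular value of $H$, and $a+p(\epsilon)$ and $b+p(\epsilon)$ are generic. By Eaves (1976, Theorem 9.1), $H^{-1}(p(\epsilon))$ is a 1-manifold made of finitely many chords, and its boundary is its intersection with $\mathbb R^n\times\{0,M\}$. We call its components *routes*. A face $F$ with $b+p(\epsilon)\in W_F$ is a *starting face*. Each starting face contributes one endpoint of a route at level $\mu=M$.

**Algorithm 1**

*Initialize.* List the starting faces.

*Iteration.* If the list is empty, stop. Otherwise remove a face from the list and follow its route, cell by cell, from level $M$.

- If the route reaches $\mu=0$, set $\epsilon=0$ in its endpoint and return that point.
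- If it comes back to $\mu=M$, remove the face in which it arrives from the list and repeat.
- If it ends in a ray, repeat.

Every decision depends on the sign of one of finitely many polynomials in $\epsilon$. The sequence of cells is therefore the same for all small $\epsilon$, and it is computed lexicographically. The algorithm is finite.

An endpoint at level $0$ lies in a fixed cell $\sigma_F$ with $\det A_F\neq0$ and solves $A_C(x)=a+p(\epsilon)$. Its limit as $\epsilon\downarrow0$ lies in $\sigma_F$ and solves (NE). So any point returned is a solution.

**THEOREM 2.4.** *Let $\Omega$ be a sheet with no critical face, and let $a\in\mathcal D$. Then every route that starts in $\Omega$ is bounded and stays in $\Omega\times[0,M]$. At least $|d(\Omega)|$ of these routes reach $\mu=0$.*

PROOF. Since $a\in\mathcal D$ and $b\in\operatorname{int}\mathcal D$, convexity gives a $\rho>0$ with the following property. For small $\epsilon$ and all $\mu\in[0,M]$, the set $\mathcal D$ contains the ball of radius $\rho\epsilon$ about $a+(\mu+\epsilon)e$. The other terms of $p(\epsilon)$ are $O(\epsilon^2)$, so the segment $\{a+p(\epsilon)+\mu e\mid 0\le\mu\le M\}$ lies in $\operatorname{int}\mathcal D$.

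A route is connected, so it stays in one sheet. The routes in $\Omega$ are compact by Lemma 2.3. Thus a route starting in $\Omega$ has a second endpoint, at level $0$ or $M$.

Suppose both endpoints are at level $M$. Take a bounded, relatively open neighborhood of the route whose closure meets no other route. On its slice at level $0$ the degree of $H(\cdot,0)$ at $p(\epsilon)$ is zero. By homotopy invariance the degree on the slice at level $M$ is also zero, so the two starting faces have determinants of opposite sign.

The signs of all starting faces of $\Omega$ add up to $d(\Omega)$. Hence so do the signs of those whose routes reach level $0$. □

The algorithm does not need to compute the sheets, or to know which sheet is the useful one.

## 3. Algorithm implementation.

On $\sigma_F\times[0,M]$ a route is described by

$$Az+w=a+\mu e+p(\epsilon),\qquad z\in F,\quad w\in N_F,\quad 0\le\mu\le M.$$

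Its direction is found from a linear system and its exit point from a ratio test, as in Cao and Ferris (1996, §3). Regularity makes the direction unique up to scale, so the lines in $C$ need not be factored out. The one new task is to list the starting faces.

It is always possible to fix a generic $b\in\operatorname{int}\mathcal D$, take $M=1$ and $e=b-a$, and examine all faces of $C$. The resulting list serves for every $a$. When the cone

$$T:=\operatorname{rec}\mathcal D=A(K)-K^D$$

has nonempty interior, it is enough to examine the faces of $K$.

**LEMMA 3.1.** *Let $e\in\operatorname{int}T$. For all large $M$ we have $a+Me\in\operatorname{int}\mathcal D$, and every starting face $F$ satisfies*

$$e\in A(\operatorname{rec}F)+N_F. \tag{5}$$

*Suppose also that $e$ is on the boundary of none of the cones in (5). Then every starting face arises as follows. Take a face $\Phi$ of $K$ with $\det A_\Phi\ne0$, find the unique $z\in\operatorname{span}\Phi$ with $e-Az\perp\Phi$, and let $F=\arg\max_{y\in C}\langle e-Az,y\rangle$.*

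PROOF. The first claim holds because $\mathcal D$ contains a translate of $T$. The cone in (5) is $\operatorname{rec}W_F$. If $e$ is not in it, then $a+Me$ is outside the closed set $W_F$ for all large $M$, and $F$ is not a starting face.

Now let $e$ be interior to $\operatorname{rec}W_F=L_F(\operatorname{rec}F+N_F)$. Then $L_F$ is nonsingular and $\operatorname{rec}F+N_F$ has dimension $n$. So the face $\Phi:=\operatorname{rec}F$ of $K$ spans $\operatorname{par}F$, and $A_\Phi=A_F$. Moreover $e=Az+w$ with $z\in\operatorname{ri}\Phi$ and $w\in\operatorname{ri}N_F$. Such a $w$ is orthogonal to $\Phi$ and exposes $F$. □

The list thus costs one linear system and one linear program for each face of $K$, however many faces $C$ has. The usual ray start gives one member of the list.

**LEMMA 3.2.** *Let $A$ be invertible on $\operatorname{lin}C$, let $F_0$ be a minimal face of $C$, and let $e\in\operatorname{ri}N_{F_0}$. Then $e\in\operatorname{int}T$, the face $F_0$ is inner, and it is a starting face for all large $M$.*

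PROOF. We have $\operatorname{par}F_0=\operatorname{rec}F_0=\operatorname{lin}C$, so $L_{F_0}$ is nonsingular. It fixes $e$, which is interior to $\operatorname{lin}C+N_{F_0}$. Hence $e\in\operatorname{int}\operatorname{rec}W_{F_0}\subset\operatorname{int}T$, and $a+Me\in\operatorname{int}W_{F_0}$ for large $M$. □

The route from $F_0$ is the path of Cao and Ferris, apart from their change of coordinates and the choice of lexicographic rule.

## 4. Existence results.

We need two definitions.

**DEFINITION 4.1.** A sheet $\Omega$ is *essential* if none of its faces is critical and $d(\Omega)\ne0$.

**DEFINITION 4.2.** A *coupling* of $(C,A)$ is an affine variational inequality over $C\times P$, where $P\subset\mathbb R^m$ is a nonempty polytope, whose map has the form

$$(z,p)\mapsto(Az+Bp-a,\ Ez+Jp-c). \tag{6}$$

The data $m,P,B,E,J,a,c$ are arbitrary. The coupling is *admissible* if $a-Bp\in\mathcal D$ for every $p\in P$.

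For $m=0$ the admissible couplings are just the feasible instances of (AVI). In general, a coupling makes (AVI) one block of a larger equilibrium problem whose other variables are bounded. The following is our main result.

**THEOREM 4.3.** *Let $C$ be a nonempty polyhedral convex set and $A$ a matrix with $\operatorname{int}\mathcal D\ne\emptyset$. The following are equivalent.*

(a) *There is an essential sheet.*

(b) *Every admissible coupling of $(C,A)$ has a solution.*

(c) *Every coupling with $a-B(P)\subset\operatorname{int}\mathcal D$ has a solution.*

*If these conditions hold, then for every $a$, and every choice of $e$ and $M>0$ with $a+Me\in\operatorname{int}\mathcal D$, Algorithm 1 solves (AVI) when (1) is consistent and exhausts its list when (1) is inconsistent.*

PROOF. Under (a), the assertion about the algorithm follows from Theorem 2.4 and the fact that any point returned solves (NE). Clearly (b) implies (c). That (c) implies (a) is Lemma A.3. It remains to derive (b) from (a).

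Let $\Omega$ be essential and let (6) be admissible. Fix $b\in\operatorname{int}\mathcal D$, $p_0\in P$ and $\tau\in(0,1)$. For $s\in[0,1]$, consider the following equations in $(x,p)\in\Omega\times\mathbb R^m$:

$$\begin{aligned}A_C(x)&=(1-s\tau)b+s\tau(a-Bp),\\ p&=(1-s)p_0+s\,\pi_P\big(p-E\pi_C(x)-Jp+c\big).\end{aligned} \tag{7}$$

The second equation forces $p\in P$. Since $\tau<1$ and $a-B(P)\subset\mathcal D$, the first then confines $A_C(x)$ to a compact subset of $\operatorname{int}\mathcal D$ that does not depend on $s$. By Lemma 2.3, all solutions lie in one compact subset of $\Omega\times\mathbb R^m$.

At $s=0$ the system reads $A_C(x)=b$, $p=p_0$, and its degree is $d(\Omega)\ne0$. Hence (7) has a solution $(x_\tau,p_\tau)$ at $s=1$. The pair $(\pi_C(x_\tau),p_\tau)$ solves the coupling with $a$ replaced by

$$a_\tau:=a+(1-\tau)(b-a+Bp_\tau).$$

As $P$ is bounded, $a_\tau\to a$ when $\tau\uparrow1$. The right-hand sides for which the coupling is solvable form the range of a normal map on $C\times P$. This range is a finite union of polyhedra, so it is closed. It contains each $(a_\tau,c)$, and therefore contains $(a,c)$. □

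To compare this with earlier results, recall that Cao and Ferris (1996, Definition 4.2) call $A$ an $L$-matrix with respect to $K$ when the following two conditions hold.

(L1) If $q\in\operatorname{ri}K^D$, $z\in K$, $Az+q\in K^D$ and $\langle z,Az+q\rangle=0$, then $z\in\operatorname{lin}K$.

(L2) If $0\ne z\in K$, $Az\in K^D$ and $\langle z,Az\rangle=0$, then some $y\ne0$ lies in each face of $K$ containing $z$, with $-A^Ty$ in each face of $K^D$ containing $Az$.

Their proof applies (L2) to a cone $-N_F$, denoted there by $G_2$. This cone need not be a face of $K^D$. What the proof requires is:

(L2′) No critical face of $C$ is inner.

If $C=K$, then $-N_F$ is a face of $K^D$, and (L2) implies (L2′). If $A$ is copositive-plus with respect to $K$, then (L2′) holds for every $C$ with $\operatorname{rec}C=K$. Indeed, (4) gives $\langle z,Az\rangle=0$, and hence $A^Tz=-Az\in N_F$. Such matrices also satisfy (L1) (Cao and Ferris 1996, Lemma 4.3).

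Our first corollary concerns the original single path. It contains the corrected theorem, but its hypotheses involve only one sheet.

**COROLLARY 4.4.** *Let $A$, $F_0$ and $e$ be as in Lemma 3.2, and let $\Omega_0$ be the sheet of $F_0$. Suppose that no face of $\Omega_0$ is critical and that $F_0$ is the only face of $\Omega_0$ satisfying (5). Then $\Omega_0$ is essential, and for every feasible $a$ and all large $M$ the route from $F_0$ ends at a solution. Both suppositions hold if $A$ satisfies* (L1) *and* (L2′).

PROOF. By Lemmas 3.1 and 3.2, $F_0$ is the only starting face of $\Omega_0$. So $d(\Omega_0)=\pm1$, and Theorem 2.4 applies.

Condition (L2′) gives the first supposition. For the second, let $e=Az+w$ with $z\in\operatorname{rec}F$ and $w\in N_F$. The cones $N_{F_0}\subset-K^D$ both span $(\operatorname{lin}C)^\perp$, so $q:=-e\in\operatorname{ri}K^D$. Then (L1) gives $z\in\operatorname{lin}C$. Since $Az=e-w$ is orthogonal to $\operatorname{lin}C$, invertibility gives $z=0$. Thus $e\in N_F$. As $e$ exposes the minimal face $F_0$, we conclude that $F=F_0$. □

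The next corollary assumes neither (L1) nor invertibility. A copositive-plus matrix satisfies its two conditions, with $y=z$.

**COROLLARY 4.5.** *Suppose that $\operatorname{int}\mathcal D\ne\emptyset$ and that*

(i) *if $t>0$, $z\in K$, $Az+tz\in K^D$ and $\langle z,Az+tz\rangle=0$, then $z=0$;*

(ii) *whenever $F$ and $z$ satisfy (4), there is a $y\in\operatorname{rec}F$ with $A^Ty\in N_F$ and $\langle y,z\rangle>0$.*

*Then there is an essential sheet.*

PROOF. By (ii), no sheet has a critical face. Fix a generic $b\in\operatorname{int}\mathcal D$ and put $A^s:=(1-s)A+sI$. We claim that the solutions of $(A^s)_C(x)=b$, for $0\le s\le1$, form a bounded set.

If they do not, there are a face $F$ and sequences $s_j\to s$, $z_j\in F$, $w_j\in N_F$ with

$$A^{s_j}z_j+w_j=b,\qquad \|z_j\|\to\infty,\qquad z_j/\|z_j\|\to z.$$

Then $z\in\operatorname{rec}F$ and $-A^sz\in N_F$, so $A^sz\in K^D$ and $\langle z,A^sz\rangle=0$. This rules out $s=1$, and (i) rules out $0<s<1$. Hence $s=0$.

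Take $y$ from (ii). We have $\langle y,w_j\rangle=0$, and $\langle y,Az_j\rangle=\delta(y)$ by (2). Also $\langle y,z_j\rangle\to+\infty$. Therefore, for large $j$,

$$\langle y,b\rangle=(1-s_j)\delta(y)+s_j\langle y,z_j\rangle\ge\delta(y).$$

This contradicts $b\in\operatorname{int}\mathcal D$ and proves the claim.

Since $(A^1)_C$ is the identity, homotopy invariance gives $\sum_\Omega d(\Omega)=1$. So some $d(\Omega)$ is nonzero. □

The implication from (c) to (a) brings in classes whose usual treatment does not involve a degree.

**COROLLARY 4.6.** *Suppose that $\operatorname{int}\mathcal D\ne\emptyset$ and that (AVI) has a solution $z(a)$ depending continuously on $a\in\operatorname{int}\mathcal D$. Then there is an essential sheet. This applies when $C=\mathbb R^n_+$ and $A$ is a $Z$-matrix.*

PROOF. For a coupling as in Theorem 4.3(c), the map $p\mapsto\pi_P(p-Ez(a-Bp)-Jp+c)$ has a fixed point $p\in P$ by Brouwer's theorem. The pair $(z(a-Bp),p)$ solves the coupling.

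For a $Z$-matrix, the solution set of (1) has a least element whenever it is nonempty, and this element solves (AVI) (Cottle, Pang and Stone 1992, §3.11). It is the unique minimizer of $\sum_i z_i$ subject to (1), so it is continuous in $a$. □

Conditions (L1) and (L2) depend only on $K$ and on the compression of $A$ to $\operatorname{span}K$. We finish by determining the largest class defined by these data alone for which feasibility implies solvability.

Let $K_0$ be a polyhedral cone spanning $\mathbb R^k$, and let $A_0$ be a $k\times k$ matrix. A *realization* of $(K_0,A_0)$ is an instance of (AVI), in any dimension $n\ge k$, such that $\operatorname{rec}C=K_0\times\{0\}$ and $A_0$ is the leading block of $A$.

**COROLLARY 4.7.** *Every feasible realization of $(K_0,A_0)$ is solvable if and only if the normal map $(A_0)_{K_0}$ vanishes only at the origin and has nonzero degree.*

PROOF. Suppose that every feasible realization is solvable. We first show that $\mathcal D_0:=A_0(K_0)-K_0^D$ is all of $\mathbb R^k$. If $a\notin\mathcal D_0$, consider the map $(A_0z+pa-a,\,1)$ on $K_0\times[0,1]$. This realization is feasible, with $z=0$ and $p=1$. A solution would have $p=0$, which would force $a\in\mathcal D_0$.

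So $\mathcal D_0=\mathbb R^k$, the only sheet of $(K_0,A_0)$ is $\mathbb R^k$, and every coupling is a feasible realization. By Theorem 4.3 this sheet is essential, which is the stated condition.

The converse is a standard homotopy argument. Put $C_s:=sC$ for $0<s\le1$, and $C_0:=K$. Then $\pi_{C_s}(x)$ is continuous in $(s,x)$. If the solutions of $A_{C_s}(x)=a$ were unbounded, normalization as in Lemma 2.3 would give $0\ne z\in K$ with $Az\in K^D$ and $\langle z,Az\rangle=0$. This would yield a nonzero root of $(A_0)_{K_0}$.

Hence $A_C$ and $A_K$ have the same degree at $a$. The map $A_K$ is block triangular, with diagonal blocks $(A_0)_{K_0}$ and the identity, so this degree is nonzero. □

## 5. Examples.

The first example is the counterexample announced in §1.

**EXAMPLE 5.1.** Let

$$C=\mathbb R_+\times[0,1],\qquad A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad a=\begin{bmatrix}1/2\\-1\end{bmatrix}.$$

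Then $K=\mathbb R_+\times\{0\}$, $K^D=\mathbb R_+\times\mathbb R$ and $\operatorname{lin}C=\{0\}$. Since $A$ vanishes on $K$, (L1) holds. Condition (L2) holds with $y=z$, because $-A^Tz=(0,-z_1)$ lies in the smallest face $\{0\}\times\mathbb R$ of $K^D$.

We have $Az-a=(z_2-\tfrac12,\,1)$, so $z=(0,1)$ satisfies (1). A solution of (AVI) would need $z_2=0$ because of the second component, and $z_2\ge\frac12$ because of the first. So there is none.

Thus Theorem 4.4 of Cao and Ferris (1996) fails as printed, and so does Theorem 3.1 in the arXiv version of Kim, Huber and Ferris (2018), which relies on it. Here the face $\mathbb R_+\times\{0\}$ is both critical and inner.

The other examples lie outside the scope of the corrected theorem.

**EXAMPLE 5.2.** Let $C=\mathbb R^2_+$ and $Az=(-z_2,-z_2)$, so that $\mathcal D=-\mathbb R^2_+$. There are two sheets. The only face of the first is the vertex, and this sheet is essential. The second has the faces $\{z\in C\mid z_1=0\}$ and $C$, and $C$ is critical.

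Both (L1) and (L2′) fail. For $a_1<a_2<0$ the signed count of all solutions is zero, so the global degree gives no information there. Corollary 4.4 nevertheless applies.

**EXAMPLE 5.3.** Let $C=\mathbb R^3_+$, and let $A$ have diagonal entries $-1$ and off-diagonal entries $2$. The principal minors are $-1$, $-3$ and $27$, so no face is critical. The row sums are positive, so $\mathcal D=\mathbb R^3$ and there is one sheet.

For $a=-(1,1,1)$ the solutions are the origin, with sign $+1$, and the three unit vectors, each with sign $-1$. Hence $d(\mathbb R^3)=-2$. Every generic right-hand side has at least two solutions, so a theorem that assumes a unique starting ray cannot apply. Algorithm 1 solves every instance.

**EXAMPLE 5.4.** Let $C=\mathbb R^2_+\times\mathbb R$ and $Az=(-z_3,\,-2z_3,\,z_1+z_2)$. The compression of $A$ to $\operatorname{lin}C$ is zero. Since $\langle z,Az\rangle=-z_2z_3$, the matrix is not copositive with respect to $K=C$. We have $\operatorname{int}\mathcal D\ne\emptyset$, because $A^T(0,0,1)\neq0$.

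The solutions of (4) are $z=(0,0,z_3)$ with $z_3<0$, on the face $F=\operatorname{lin}C$. For these, $y=z$ gives $A^Ty=(z_3,z_3,0)\in N_F$, which is condition (ii) of Corollary 4.5. In condition (i), the equation $z_1+z_2+tz_3=0$ gives $z_3\le0$. Then

$$0=z_1(tz_1-z_3)+z_2(tz_2-2z_3)$$

forces $z=0$. So there is an essential sheet.

The sheets of a direct sum are products of sheets. A product of faces is critical exactly when one factor is, and the degrees multiply. The direct sum of the last three examples therefore has an essential sheet, although it violates (L1), (L2′) and invertibility on the lineality space simultaneously.

## 6. Conclusions.

When the feasible right-hand sides have nonempty interior, one finite condition decides whether an affine variational inequality is solvable under all admissible couplings. Whenever it holds, a pivotal method solves the uncoupled problem or establishes that it is infeasible.

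We have not treated the case $\operatorname{int}\mathcal D=\emptyset$, and we have not characterized the pairs $(C,A)$ for which only the uncoupled feasible problems are required to be solvable. The list of starting faces and the routes may be exponentially long, and we make no claim about practical efficiency.

## Appendix A. Construction of an unsolvable coupling.

We use three standard facts.

(T1) Let $U\subset\mathbb R^n$ be open and connected, with $n\ge2$. Let $Z\subset U$ be finite and let $V\subset U$ be nonempty and open. Then some homeomorphism $h$ of $\mathbb R^n$, equal to the identity outside a compact subset of $U$, satisfies $h^{-1}(Z)\subset V$. This follows by repeated use of the homogeneity lemma (Milnor 1965, §4).

(T2) For $n\ge2$, a continuous map of degree zero from the boundary of an $n$-ball to $\mathbb R^n\setminus\{0\}$ extends to a continuous map from the ball to $\mathbb R^n\setminus\{0\}$. This is Hopf's theorem (Milnor 1965, §7).

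(T3) A real-valued piecewise affine function on $\mathbb R^n$ is a finite maximum of finite minima of affine functions (Ovchinnikov 2002).

Write $[t]:=\min\{\max\{t,0\},1\}$ for the projection of $t$ onto $[0,1]$.

**LEMMA A.1.** *Suppose that $n\ge2$ and that no sheet is essential. Let $b\in\operatorname{int}\mathcal D$ be generic. Then there are a closed set $S\subset\mathbb R^n$ and a continuous map $\gamma:\mathbb R^n\to\mathbb R^n$ such that*

(i) *$A_C(S)$ lies in a compact subset of $\operatorname{int}\mathcal D$;*

(ii) *$\gamma=b$ outside $S$;*

(iii) *$\inf_x\|A_C(x)-\gamma(x)\|>0$;*

(iv) *$\gamma$ is a uniform limit of bounded piecewise affine maps.*

PROOF. Put $\varphi:=A_C-b$, and let $Z$ be its finite set of zeros. Each zero lies in a sheet. For each sheet $\Omega$ we construct a set $S_\Omega\subset\Omega$, closed in $\mathbb R^n$, with $Z\cap\Omega\subset\operatorname{int}S_\Omega$. We also construct a continuous map $v:\Omega\to\mathbb R^n\setminus\{0\}$ that equals $\varphi$ outside $S_\Omega$.

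*Case 1: no face of $\Omega$ is critical.* Then $d(\Omega)=0$. Choose a nonempty bounded connected open set $U\supset Z\cap\Omega$ with $\overline U\subset\Omega$, and an open ball $V$ with $\overline V\subset U$. Take $h$ from (T1) for the set $Z\cap\Omega$.

The zeros of $\varphi\circ h$ in $\Omega$ lie in $V$, and $\varphi\circ h=\varphi$ on $\partial U$. Therefore

$$\deg(\varphi\circ h,V,0)=\deg(\varphi\circ h,U,0)=\deg(\varphi,U,0)=d(\Omega)=0.$$

Let $v:=\varphi\circ h$ on $\Omega\setminus V$, and extend it over $V$ without zeros by (T2). Put $S_\Omega:=\overline U$.

*Case 2: some face $F$ of $\Omega$ is critical.* Take $z$ from (4) and put $\xi:=z-Az$. Then $0\ne\xi\in\operatorname{rec}\sigma_F$ and $L_F\xi=0$. Choose $x_0\in\Omega\cap\operatorname{int}\sigma_F$, and use coordinates $(u,t)$ defined by $x=x_0+u+t\xi$ with $u\perp\xi$. For small $r>0$ the tube

$$\Theta:=\{(u,t)\mid \|u\|\le r,\ t\ge0\}$$

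lies in $\sigma_F$. On $\Theta$ the map $A_C$ is independent of $t$, and for small $r$ its values there form a compact subset of $\operatorname{int}\mathcal D$. In particular $\Theta\subset\Omega$.

Choose a bounded connected open set $U_0$ containing $x_0$ and $Z\cap\Omega$, with $\overline U_0\subset\Omega$. Choose $t_0>0$ such that $t<t_0$ on $\overline U_0$. The set

$$U:=U_0\cup\{\|u\|<r,\ 0<t<t_0+1\}$$

is open and connected. Take $h$ from (T1) for $Z\cap\Omega$, with $V:=\{\|u\|<r,\ t_0<t<t_0+1\}$. On $\Omega$ define

$$v(u,t):=\begin{cases}\varphi(h(u,t_0))&\text{if }\|u\|\le r\text{ and }t\ge t_0,\\ \varphi(h(u,t))&\text{otherwise.}\end{cases}$$

The two formulas agree when $t=t_0$. They also agree when $\|u\|=r$ and $t\ge t_0$, because $h$ fixes such points and $\varphi$ is independent of $t$ on $\Theta$. So $v$ is continuous.

The zeros of $\varphi\circ h$ in $\Omega$ lie in $V$, and neither formula evaluates $\varphi\circ h$ at a point of $V$. So $v$ has no zero. Put $S_\Omega:=\overline U_0\cup\Theta$.

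*Assembly.* Let $S$ be the union of the finitely many sets $S_\Omega$. Extend $v$ by $\varphi$ outside the sheets, and set $\gamma:=A_C-v$. Then $\gamma$ is continuous, and (i) and (ii) hold.

For (iii), note that $S$ is the union of a compact set and finitely many tubes on which $v$ is independent of $t$. So $\|v\|$ is bounded away from zero on $S$. Outside $S$ we have $v=\varphi$. On a cell with $\det A_F=0$, $\|\varphi\|\ge\operatorname{dist}(b,W_F)>0$ because $b$ is generic. On any other cell, $\varphi$ is the restriction of an affine bijection, so it is bounded away from zero outside a neighborhood of $Z$. Since $Z\subset\operatorname{int}S$, (iii) follows.

For (iv), consider a tube from Case 2. Let $\psi(u):=\gamma(u,t_0)-b$ for $\|u\|\le r$, and $\psi(u):=0$ otherwise. This map is continuous, since $\gamma(u,t_0)=b$ when $\|u\|=r$. Subtracting the terms $[t-t_0]\,\psi(u)$, one for each tube, from $\gamma-b$ leaves a continuous map with compact support.

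This remainder, and each subtracted term, has the form $\Psi\circ\kappa$. Here $\kappa$ projects a system of affine coordinates onto a box, and $\Psi$ is continuous on that box. Replacing each $\Psi$ by its piecewise affine interpolant on a fine triangulation of the box proves (iv). □

**LEMMA A.2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be bounded and piecewise affine. Then there are affine functions $\ell_1,\dots,\ell_k$ and an affine map $\lambda$ such that, for every $x$, the recursion*

$$p_i=[\ell_i(x,p_1,\dots,p_{i-1})],\qquad i=1,\dots,k,$$

*gives $\lambda(p)=g(x)$.*

PROOF. We may treat the components of $g$ separately and rescale each to take values in $[0,1]$. Then $g=[g]$. The operation $[\cdot]$ commutes with maxima and minima, so by (T3) each component is a maximum of minima of functions $[\ell(x)]$ with $\ell$ affine. For $\alpha,\beta\in[0,1]$ we have

$$\max\{\alpha,\beta\}=\alpha+[\beta-\alpha],\qquad\min\{\alpha,\beta\}=\alpha-[\alpha-\beta].$$

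So each binary maximum or minimum takes one more step of the recursion. □

**LEMMA A.3.** *If $\operatorname{int}\mathcal D\ne\emptyset$ and no sheet is essential, then some coupling with $a-B(P)\subset\operatorname{int}\mathcal D$ has no solution.*

PROOF. We may assume $n\ge2$. Indeed, replacing $(C,A)$ by $(C\times\{0\},A\oplus0)$ replaces $\mathcal D$ by $\mathcal D\times\mathbb R$ and each sheet $\Omega$ by $\Omega\times\mathbb R$, and it preserves critical faces and degrees. A coupling of the new pair becomes an equivalent coupling of $(C,A)$ when the fixed coordinate is deleted.

Take $b$, $S$ and $\gamma$ from Lemma A.1, and let $\eta>0$ be the infimum in (iii). By (i), there is a polytope $Q\subset\operatorname{int}\mathcal D$ whose interior contains $b$ and $A_C(S)$. By (iv), there is a bounded piecewise affine map $g$ with $\sup_x\|g(x)-\gamma(x)\|<\eta$. We claim that

$$A_C(x)\ne\pi_Q(g(x))\quad\text{for all }x. \tag{8}$$

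If $x\in S$, then $A_C(x)\in\operatorname{int}Q$. Equality in (8) would give $g(x)=A_C(x)$, contrary to the choice of $g$. If $x\notin S$, then $\gamma(x)=b\in Q$, and

$$\|\pi_Q(g(x))-b\|\le\|g(x)-b\|<\eta\le\|A_C(x)-b\|.$$

This proves (8).

Represent $g$ as in Lemma A.2. Let $P:=Q\times[0,1]^k$, with variables $(q,p)$, and consider on $C\times P$ the affine map with components

$$Az-q,\qquad q-\lambda(p),\qquad p_i-\ell_i(z+q-Az,\,p_1,\dots,p_{i-1})\quad(i=1,\dots,k).$$

This is a coupling with $a=0$ and $a-B(P)=Q\subset\operatorname{int}\mathcal D$.

Suppose $(z,q,p)$ solves it, and put $x:=z+q-Az$. The first block gives $A_C(x)=q$. The last block gives $p_i=[\ell_i(x,p_1,\dots,p_{i-1})]$ for each $i$, so $\lambda(p)=g(x)$. The middle block gives $q=\pi_Q(\lambda(p))$. Together these contradict (8). □
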